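# Asymptotic Minimax Regret of Label Efficient Prediction with Partial Labels against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster competes with $N$ experts for $n$ rounds. It may make $m=\epsilon n$ queries, and each query reveals the current losses of $k$ experts of its choice. Ottucsák and György observed that the known regret bounds for such games are governed by the amount of information, $mk$. We determine the minimax expected regret, including its leading constant, against an adversary that sees past actions and past queries. If $N\to\infty$, $mk/(N\ln N)\to\infty$ and $\epsilon\le 3/4$, it is asymptotic to
$$n\sqrt{\frac{\ln N}{2m}\left(\frac1x+\frac{1-\epsilon}{1-x}\right)},\qquad x=\min\left\{\frac kN,\ \frac1{1+\sqrt{1-\epsilon}}\right\}.$$
In this regime the amount of information determines the regret only up to a factor of two, and the value of a query saturates: as $\epsilon\to0$, half of a label is as good as the whole label. The number $3/4$ cannot be increased. For $k=N$ and $\epsilon\ge3/4$ the minimax regret is asymptotic to $\sqrt{(9-8\epsilon)n\ln N/2}$, and for fixed $3/4<\epsilon<1$ querying at a constant rate is strictly suboptimal.

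## 1 Introduction

In sequential prediction a forecaster repeatedly follows one of $N$ experts and tries to lose little more than the best of them. When all past losses are visible, the smallest achievable regret is asymptotically $\sqrt{n\ln N/2}$ [2, 3].

Feedback can be restricted in two ways. *Label efficient prediction* [4] limits the number of rounds in which losses are seen. The *multi-armed bandit problem* [5] limits the number of losses seen in a round. Ottucsák and György [1] imposed both restrictions together. Comparing the four resulting games, they noted that all four upper bounds have the form $O(n\sqrt{N\ln N/M})$, where $M$ is the total number of observed losses.

We ask how far these bounds can be improved, and whether $M$ is really all that matters. To answer this we study the family of games with $m$ queries of $k$ losses each.

*Example 1.* The motivation in [1] is routing in cognitive packet networks [6], where delays are measured by smart packets that carry no data. Suppose that a source with $N$ paths can run only a few measurement rounds, and sends smart packets along $k$ paths in each of them. Other traffic may react to the packets already sent. Counting information suggests that increasing $k$ from $N/2$ to $N$ divides the regret by $\sqrt2$. Our result shows that, asymptotically and for arbitrary path losses, it gains nothing.

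We find the leading term of the minimax regret for every $k$ when $m\le3n/4$, and for every $m$ when $k=N$. The results concern many experts and an adversary that sees past queries; Section 2 gives the precise conditions. We know of no published result that gives the leading constant in this family outside the full information case.

Our forecaster combines biased gain estimates, as in [5, 1], with the square-root potential of Audibert and Bubeck [7]. Adding this potential to the entropy follows Zimmert and Seldin [8]. Our adversary favours many hidden experts and later switches some of them off, an idea used for bandits by Bacchiocchi, Cesari and Colomboni [9]. They switch an expert off after a fixed number of plays. We use a likelihood ratio that involves both its observed and its unobserved losses, and find the best expert by the standard truncated second moment method.

## 2 The model

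Let $1\le k\le N$ and $1\le m\le n$, and put $\epsilon=m/n$ and $\kappa=k/N$. In round $t$ the adversary chooses losses $\ell_{i,t}\in[0,1]$, $i=1,\dots,N$. Simultaneously, the forecaster chooses an expert $I_t$ and a set $O_t$ of at most $k$ experts. It suffers $\ell_{I_t,t}$ and observes only the losses $\ell_{i,t}$ with $i\in O_t$. A round with $O_t\ne\emptyset$ is a *query*, and at most $m$ queries are allowed.

The pair $(I_t,O_t)$ is drawn from a distribution determined by the forecaster's earlier choices and observations. The adversary may randomize, and may use everything that happened before round $t$, including the sets $O_1,\dots,O_{t-1}$. The regret and the minimax regret are
$$R_n=\sum_{t=1}^n\ell_{I_t,t}-\min_i\sum_{t=1}^n\ell_{i,t},\qquad R^*=\inf_{\text{forecaster}}\ \sup_{\text{adversary}}\ \mathbb ER_n .$$
We use the centred gains $g_{i,t}=1-2\ell_{i,t}\in[-1,1]$. With $G_{i,n}=\sum_tg_{i,t}$ and $\widehat G_n=\sum_tg_{I_t,t}$, we have $2R_n=\max_iG_{i,n}-\widehat G_n$.

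Our limits are taken along an arbitrary sequence of parameters $(n,m,N,k)$ such that
$$N\to\infty\qquad\text{and}\qquad \frac{mk}{N\ln N}\to\infty. \tag{1}$$
The ratios $\epsilon$ and $\kappa$ may vary along the sequence and may tend to zero.

### 2.1 Full information

For $m=n$ and $k=N$, exponential weighting gives $R^*\le\sqrt{n\ln N/2}$. The constant is optimal when first $n$ and then $N$ tends to infinity [2, 3].

### 2.2 Partial information: few queries or small queries

For $k=N$, Cesa-Bianchi, Lugosi and Stoltz [4] proved upper and lower bounds of order $n\sqrt{\ln N/m}$, with different constants. For $m=n$, Seldin *et al.* [10] obtained $O(\sqrt{nN\ln N/k})$ when the losses are fixed in advance.

### 2.3 Partial information: the label efficient bandit

The game of [1] has $k=1$ and the additional rule $O_t\subseteq\{I_t\}$.

**Theorem 1** (Ottucsák and György [1]). *Let $0<\delta<1$ and $n\ge4N\ln(2N/\delta)/\epsilon$. There is a forecaster that asks for its own loss independently with probability $\epsilon$ in each round and satisfies, with probability at least $1-\delta$,*
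$$R_n\le9\sqrt{\frac{nN\ln(2N/\delta)}\epsilon}+3\sqrt{\frac{n\ln(2/\delta)}{2\epsilon}}+\frac{\ln(2/\delta)}\epsilon .$$

The factor $\ln N$ can be removed if the losses are fixed in advance [7]. For $\epsilon=1$ and an adaptive adversary, the order of the bound is optimal [9].

## 3 The Minimax Regret with Partial Labels

For $0<\epsilon<1$ define
$$x=x(\epsilon,\kappa)=\min\left\{\kappa,\frac1{1+\sqrt{1-\epsilon}}\right\},\qquad v(\epsilon,\kappa)=\frac{1-\epsilon x}{\epsilon x(1-x)}=\frac1\epsilon\left(\frac1x+\frac{1-\epsilon}{1-x}\right).$$
If $\epsilon\le3/4$, then
$$\kappa/2\le x\le 2/3\qquad\text{and}\qquad\epsilon x\le1/2. \tag{2}$$

**Theorem 2.** *Assume (1).*

*(a) If $m\le3n/4$, then $R^*=(1+o(1))\sqrt{v(\epsilon,\kappa)\,n\ln N/2}$.*

*(b) If $k=N$ and $m\ge3n/4$, then $R^*=(1+o(1))\sqrt{(9-8\epsilon)\,n\ln N/2}$.*

*In both cases the lower bound also holds in probability: for each fixed $c<1$, every forecaster has an adversary against which $\mathbb P\{R_n\ge cR^*\}=1-o(1)$.*

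The function $v(\epsilon,\cdot)$ decreases strictly up to $\kappa=1/(1+\sqrt{1-\epsilon})$. From there on it equals $(1+\sqrt{1-\epsilon})^2/\epsilon$.

The first corollary shows how far Theorem 1 can be improved. The second concerns the independent queries used in [1, 4].

**Corollary 1.** *Consider the game of Section 2.3 with at most $m\le3n/4$ queries, under (1). Every forecaster can be forced to have regret at least $(1-o(1))\sqrt{nN\ln N/(2\epsilon)}$, in expectation and with probability $1-o(1)$. If $\epsilon\to0$, the minimax expected regret is asymptotic to this bound.*

**Corollary 2.** *Let $k=N$, fix $3/4<\epsilon<1$, and assume (1). A forecaster that queries independently with probability $\epsilon$ in each round has worst-case expected regret at least $(1-o(1))\sqrt{v(\epsilon,1)\,n\ln N/2}$. Moreover, $v(\epsilon,1)>9-8\epsilon$.*

In the proofs we fix $0<\xi<1/30$, take the limit (1), and finally let $\xi\to0$. The constants in $O(\xi)$ are absolute. All other $O(\cdot)$ and $o(\cdot)$ terms may depend on $\xi$, but they are uniform over experts, rounds and strategies.

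### 3.1 The upper bounds

Let $\epsilon\le3/4$ and set
$$B=\frac1{\epsilon x}-1,\quad \lambda=\sqrt{\frac{2\ln N}{n(1-x)B}},\quad r=\min\left\{\frac{1-x}x,\frac1\xi\right\},\quad \eta=r\lambda,\quad K=\xi^{-3}.$$
We use the regularizer $\psi(p)=\eta^{-1}\big(p\ln p-4K\sqrt{p/N}\big)$. It satisfies
$$\frac1{\psi''(p)}=\eta\,p\,\phi(p),\qquad \phi(p)=\frac1{1+K/\sqrt{Np}}\le\min\left\{1,\frac{\sqrt{Np}}K\right\}.$$
Thus experts of ordinary weight have a small effective learning rate. The few experts of large weight have a larger rate, and the algorithm observes them more often.

> **Algorithm 1.** *Initialization:* $G'_{i,0}=0$ for all $i$. For each round $t=1,\dots,n$:
>
> (1) Let $\mathbf p_t$ maximize $\sum_i\big(p_iG'_{i,t-1}-\psi(p_i)\big)$ over probability vectors, and draw $I_t$ from $\mathbf p_t$.
>
> (2) Put $q_{i,t}=x(1+r)/(1+\xi)$ if $p_{i,t}\ge1/(\xi^2N)$, and $q_{i,t}=x/(1+\xi)$ otherwise.
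>
> (3) With probability $(1-\xi)\epsilon$, draw a set $O_t$ of at most $k$ experts that contains each $i$ with probability $q_{i,t}$. Otherwise let $O_t=\emptyset$.
>
> (4) With $\pi_{i,t}=(1-\xi)\epsilon q_{i,t}$, compute
> $$\widetilde g_{i,t}=\frac{g_{i,t}\mathbb I_{\{i\in O_t\}}}{\pi_{i,t}},\qquad g'_{i,t}=\widetilde g_{i,t}+\frac{(1+\xi)\lambda}2\left(\frac1{\pi_{i,t}}-1\right),$$
> and set $G'_{i,t}=G'_{i,t-1}+g'_{i,t}$.

**Fig. 1.** A forecaster with two observation rates

Step (3) is possible. We have $q_{i,t}\le1$, and at most $\xi^2N$ experts receive the larger value, so $\sum_iq_{i,t}\le xN\le k$. Place disjoint intervals of lengths $q_{i,t}$ in $[0,k)$, and select those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$.

We enforce the budget of $m$ queries after the following lemma.

**Lemma 1.** *Use steps (1) and (4) with any query rule for which $\pi_{i,t}$ is the conditional probability of $i\in O_t$ given the past. If $\lambda/\pi_{i,t}=o(1)$ uniformly, then eventually*
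$$\mathbb E\Big[\max_iG_{i,n}-\sum_{t,i}p_{i,t}g_{i,t}\Big]\le\frac{\ln N+4K}\lambda\Big(1+\frac1r\Big)+\frac{(1+\xi)\lambda}2\sum_t\mathbb E\Big[\sum_ip_{i,t}\frac{1+r\phi(p_{i,t})}{\pi_{i,t}}-1\Big].$$

*Proof.* Let $\mathbb E_t$ denote expectation given the past and the gains of round $t$. The variable $g_{i,t}-\widetilde g_{i,t}$ has conditional mean zero, variance at most $1/\pi_{i,t}-1$, and absolute value $o(1/\lambda)$. Since $e^z\le1+z+(1+\xi)z^2/2$ for small $|z|$, we get $\mathbb E_te^{\lambda(g_{i,t}-g'_{i,t})}\le1$. Hence $\mathbb E\sum_ie^{\lambda(G_{i,n}-G'_{i,n})}\le N$, and Jensen's inequality gives
$$\mathbb E\max_i(G_{i,n}-G'_{i,n})\le\frac{\ln N}\lambda. \tag{3}$$

Let $\Phi_{t-1}$ be the maximum in step (1). Then $\Phi_0=(\ln N+4K)/\eta$ and $\Phi_n\ge\max_iG'_{i,n}$. Write $d_\psi(q,p)=\psi(q)-\psi(p)-\psi'(p)(q-p)$. The maximizer $\mathbf p_t$ is interior, so first-order optimality gives
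$$\Phi_t-\Phi_{t-1}\le\sum_ip_{i,t}g'_{i,t}+\sum_i\sup_{q>0}\big[(q-p_{i,t})g'_{i,t}-d_\psi(q,p_{i,t})\big].$$
The supremum is attained where $\psi'(q)-\psi'(p_{i,t})=g'_{i,t}$. As $\psi''(q)\ge1/(\eta q)$, this implies $|\ln(q/p_{i,t})|\le\eta|g'_{i,t}|=o(1)$. Between these two points $\psi''$ changes by a factor $1+o(1)$. The supremum is therefore at most
$$(1+o(1))\frac\eta2\,p_{i,t}\,\phi(p_{i,t})\,g'^2_{i,t}.$$
Finally, $\mathbb E_t\widetilde g_{i,t}=g_{i,t}$ and $\mathbb E_tg'^2_{i,t}\le(1+o(1))/\pi_{i,t}$. Sum over $t$, take expectations and add (3). □

**Proof of the upper bound in Theorem 2(a).** By (1) and (2), $\lambda/\pi_{i,t}=O(\sqrt{\ln N/(m\kappa)})=o(1)$. If $p_{i,t}<1/(\xi^2N)$, then $r\phi(p_{i,t})\le\xi$. So in both cases of step (2),
$$\frac{1+r\phi(p_{i,t})}{\pi_{i,t}}\le\frac{1+O(\xi)}{\epsilon x}.$$
Also $1+1/r\le(1+\xi)/(1-x)$. Lemma 1 and $\epsilon x\le1/2$ now yield
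$$2\,\mathbb ER_n\le(1+O(\xi))\left(\frac{\ln N}{\lambda(1-x)}+\frac{\lambda nB}2\right)=(1+O(\xi))\sqrt{2v(\epsilon,\kappa)\,n\ln N}. \tag{4}$$
By Chebyshev's inequality, the algorithm attempts more than $m$ queries with probability at most $1/(\xi^2m)$. If this happens, stop querying and play arbitrarily. The expected regret changes by $O(n/m)$, which is negligible in (4). □

**Proof of the upper bound in Theorem 2(b).** Split the game into two periods of lengths $n_1=4m-3n$ and $n_2=4(n-m)$. Superscripts refer to these periods. Put $\beta=\sqrt{2\ln N/(n_1+3n_2)}=o(1)$.

In the first period, query in every round and use exponential weights with rate $\beta$. Let $(w_i)$ be the resulting probability vector. Hoeffding's lemma gives, for all $i$,
$$G_i^{(1)}-\sum_{t\le n_1}\sum_jp_{j,t}g_{j,t}\le\frac{\ln(Nw_i)}\beta+\frac{\beta n_1}2 .$$

In the second period, query according to independent Bernoulli variables $S_t$ of mean $\pi=\frac34(1-\xi)$. Apply exponential weights to $\widetilde g_{i,t}=S_tg_{i,t}/\pi$, starting from $(w_i)$, with rate $3\beta/2$. Then
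$$\widetilde G_i^{(2)}-\sum_{t>n_1}\sum_jp_{j,t}\widetilde g_{j,t}\le\frac{2\ln(1/w_i)}{3\beta}+\frac{3\beta}{4\pi^2}\sum_{t>n_1}S_t .$$
The argument for (3), with $\lambda=3\beta$ and the sum weighted by $w_i$, gives
$$\mathbb E\max_i\left[G_i^{(2)}-\widetilde G_i^{(2)}-\frac{\ln(1/w_i)}{3\beta}\right]\le(1+\xi)\frac{3\beta n_2}2\left(\frac1\pi-1\right).$$
When the three bounds are combined, the terms $\ln w_i$ cancel. Therefore
$$2\,\mathbb ER_n\le\frac{\ln N}\beta+(1+O(\xi))\frac\beta2(n_1+3n_2)=(1+O(\xi))\sqrt{2(9n-8m)\ln N}.$$
The second period has a budget of $3n_2/4$ queries. If $n_2>0$, it is exceeded with probability $O(1/n_2)$, so enforcing it costs $O(1)$. □

### 3.2 The lower bounds

The construction has two phases. In the first, the eventual best expert gains only in rounds in which it is unobserved, so it looks ordinary. In the second, it also gains when observed, but many ordinary experts look equally lucky.

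**Parameters.** Fix a forecaster. Put $\epsilon_0=\min\{\epsilon,3/4\}$. In this subsection $x=x(\epsilon_0,\kappa)$, $v_0=v(\epsilon_0,\kappa)$ and $B=1/(\epsilon_0x)-1$. Define
$$y=\frac{x\sqrt{1-\epsilon_0}}{1-x},\qquad h(e)=\frac{(1+y\sqrt{1-e})^2}e,\qquad h_0=h(\epsilon_0),\qquad \tau(e)=1-\frac{e-\epsilon_0}{\epsilon_0(1-\epsilon_0x)} .$$
We have $y\le1$, and $y<1$ implies $x=\kappa$. The affine function $\tau$ is decreasing, with $\tau(0)\le3$ and $\tau(\epsilon)\ge1/3$. Lemma 5 in the Appendix shows that, for $0<\pi\le1$,
$$v_0=(1-y^2)B+h_0,\qquad \frac1\pi-1\ge B\,\tau(\pi/x),\qquad h(\pi)\ge h_0\,\tau(\pi). \tag{5}$$
Set
$$T=n(\tau(\epsilon)-7\xi),\qquad T_1=\frac{(1-y^2)B}{v_0}T,\qquad T_2=\frac{h_0}{v_0}T,$$
$$J=(1-3\xi)\ln N,\qquad D=\sqrt{2Jv_0/T}.$$
Then $T_1+T_2=T\ge n/10$. Since $1\le v_0\le8/(\epsilon\kappa)$, condition (1) gives $D=o(1)$ and $\sqrt n=o(DT)$. We will show that some expert gains almost $DT$, while the forecaster gains $o(DT)$.

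**Phases and exposed gains.** Let $e_t$ be the conditional probability, given the past, that the forecaster queries in round $t$. Put
$$C_t=\sum_{t'\le t}\tau(e_{t'}+\xi\epsilon).$$
Let $\sigma$ be the first $t$ with $C_t\ge T_1+\xi n$, or $\sigma=n$ if there is none. Phase 1 consists of the rounds $t\le\sigma$, and phase 2 of the rest.

After each round the adversary defines a set $X_t\supseteq O_t$ of *exposed* experts, using an independent coin.

- In phase 1, $X_t$ contains all experts if a coin of success probability $\xi\epsilon\kappa$ succeeds. Otherwise $X_t=O_t$.
- In phase 2, $X_t$ contains all experts if there is a query or a coin of success probability $\xi\epsilon$ succeeds. Otherwise it is empty.

The *public history* $\mathcal H_t$ consists of the actions, query sets, exposed sets and exposed gains up to round $t$. It includes everything the forecaster has seen. Let $\pi_{i,t}$ be the conditional probability of $i\in X_t$ given the past. This is a function of $\mathcal H_{t-1}$, and
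$$\begin{aligned}&\pi_{i,t}\ge\xi\epsilon\kappa,\qquad \frac1N\sum_i\pi_{i,t}\le\kappa(e_t+\xi\epsilon)&&\text{in phase 1},\\ &\xi\epsilon\le\pi_{i,t}\le e_t+\xi\epsilon&&\text{in phase 2}.\end{aligned} \tag{6}$$
The experts that are exposed rarely enough in phase 1 form the set
$$A=\Big\{i:\ \sum_{t\le\sigma}(1/\pi_{i,t}-1)\ge BT_1\Big\}.$$

**Three biases.** For each $i$ and $t$ we define numbers $\theta,\Delta,u$ that depend only on $\mathcal H_{t-1}$. We omit their indices and write $\pi=\pi_{i,t}$ and $s=\sqrt{1-\pi}$.

*Rule 1.* In phase 1, as long as $\sum_{t'<t}(1/\pi_{i,t'}-1)<BT_1$, put
$$\theta=0,\qquad\Delta=\frac DB\Big(\frac1\pi-1\Big),\qquad u=\frac D{B\pi}.$$

*Rule 2.* In phase 2, for $i\in A$ and as long as $\sum_{\sigma<t'<t}h(\pi_{i,t'})<h_0T_2$, put
$$\theta=\frac{D(1+ys)}{h_0\pi},\qquad(\Delta,u)=\begin{cases}\big(\theta(1+ys),\ \theta(1+y/s)\big)&\text{if }s\ge\xi,\\ \big(\theta(1+y\sqrt\pi),\ \theta\big)&\text{if }s<\xi.\end{cases}$$

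In all other cases $\theta=\Delta=u=0$.

**The adversary.** Before the game, each expert is secretly *marked*, independently with probability $\rho=N^{-\xi}$. Marked experts start *on*, and all others are always *off*. Given the past, the gains of round $t$ are independent and take values $\pm1$. The mean of $g_{i,t}$ is $\Delta_{i,t}$ if $i$ is on, and zero otherwise.

After the round the adversary computes
$$W_{i,t}=\prod_{t'\le t:\ i\text{ on in round }t'}\frac{1+\Delta_{i,t'}\,g_{i,t'}}{1+u_{i,t'}\,g_{i,t'}\,\mathbb I_{\{i\notin X_{t'}\}}},$$
and switches $i$ off for good if $W_{i,t}>N^{\xi/2}$. The gains of a round do not depend on that round's query, so this adversary is admissible. Let $\mathbb P$ be the law of the resulting game.

The analysis rests on three lemmas. The first concerns the quantities
$$a_{i,t}=\frac{\pi\theta^2}2,\qquad b_{i,t}=\frac{\pi(\theta-\Delta)^2+(1-\pi)(u-\Delta)^2}2,\qquad c_{i,t}=\pi\theta+(1-\pi)u,$$
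and the event $\mathcal B=\{\sum_te_t\le(1+\xi)m\}$.

**Lemma 2.** *All biases are nonnegative and $O(D)$. For all $i$ and $t$,*
$$\sum_{t'\le t}a_{i,t'}\le\sum_{t'\le t}b_{i,t'}+o(1)\le J+o(1). \tag{7}$$
*Eventually, on $\mathcal B$ we have $|A|\ge\xi N/3$, and $\sum_tc_{i,t}\ge(1-\xi)DT$ for every $i\in A$.*

*Proof.* Rule 1 is used only if $y<1$. Then $x=\kappa$, and (6) gives $B\pi\ge\xi/2$. Under Rule 2 we have $h_0\pi\ge\xi$, because $h_0\ge1/\epsilon_0$. This bounds the biases.

Substitution gives
$$\begin{aligned}
&\text{Rule 1:}&&a=0,&&b=\frac{D^2}{2B^2}\Big(\frac1\pi-1\Big),&&c=\frac DB\Big(\frac1\pi-1\Big);\\
&\text{Rule 2:}&&a=\frac{D^2h(\pi)}{2h_0^2},&&b=y^2a,&&c\ge\frac{D\,h(\pi)}{(1+\xi)h_0}.
\end{aligned} \tag{8}$$
A single round contributes $O(D^2)=o(1)$ to the sums of $a$ and $b$. Hence the sum of $b$ over phase 1 is at most
$$\frac{D^2T_1}{2B}+o(1)=(1-y^2)J+o(1),$$
and it is at least $(1-y^2)J$ if $i\in A$. The sum of $a$ over phase 2 is at most $D^2T_2/(2h_0)+o(1)=J+o(1)$, and it is zero if $i\notin A$. As $b=y^2a$ in phase 2, (7) follows.

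Now assume $\mathcal B$. Since $\epsilon/\epsilon_0\le4/3$ and $\epsilon_0x\le1/2$,
$$C_n\ge n\tau((1+2\xi)\epsilon)\ge T+\tfrac53\xi n .$$
The level defining $\sigma$ is therefore reached, with an overshoot of at most $3$.

If $y=1$, then $T_1=0$ and $A$ contains all experts. Otherwise $x=\kappa$. In that case the numbers $\sum_{t\le\sigma}\tau(\pi_{i,t}/x)$ are at most $3n$, and by (6) their average over $i$ is at least $C_\sigma\ge T_1+\xi n$. So at least $\xi N/3$ of them are at least $T_1$. By (5), the corresponding experts belong to $A$.

Finally, (5) and (6) give, for large $n$,
$$\sum_{t>\sigma}h(\pi_{i,t})\ge h_0(C_n-C_\sigma)\ge h_0T_2 .$$
Thus for $i\in A$ both rules reach their thresholds. By (8), $\sum_tc_{i,t}\ge DT_1+DT_2/(1+\xi)\ge(1-\xi)DT$. □

The next lemma says that the forecaster cannot find a marked expert.

**Lemma 3.** *For every $i$, $\ \mathbb P\{i\text{ is marked}\mid\mathcal H_n\}\le\omega$, where $\omega=2N^{-\xi/2}/(1-\rho)=o(1)$.*

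*Proof.* Consider an auxiliary law $\mathbb P_i'$ under which $i$ is marked and, while $i$ is on, its gain is drawn *after* $X_t$. The gain has mean $0$ if $i\in X_t$ and mean $u_{i,t}$ otherwise. All other rules are unchanged.

Under $\mathbb P_i'$ the exposed gains of $i$ are fair coins. Its unexposed gains affect neither the forecaster nor any other expert. Therefore $\mathcal H_n$ has the same law under $\mathbb P_i'$ as under $\mathbb P\{\cdot\mid i\text{ unmarked}\}$.

The density of $\mathbb P\{\cdot\mid i\text{ marked}\}$ with respect to $\mathbb P_i'$ is $W_{i,n}$. Each factor of this product is $1+O(D)$, so the switching rule ensures $W_{i,n}\le2N^{\xi/2}$. Hence each public history is at most $2N^{\xi/2}$ times as likely when $i$ is marked as when it is not. Bayes' formula completes the proof. □

Nevertheless, some expert does very well.

**Lemma 4.** $\ \mathbb P\{\max_iG_{i,n}\ge(1-2\xi)DT\}=1-o(1)$.

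*Proof.* Define $\mathbb Q_i$ like $\mathbb P_i'$, except that the mean of the gain of $i$, while it is on, is
$$\mu_{i,t}=\theta_{i,t}\mathbb I_{\{i\in X_t\}}+u_{i,t}\mathbb I_{\{i\notin X_t\}} .$$
With sums over the rounds $t'\le t$ in which $i$ is on, put
$$Y_{i,t}=\sum\mathbb I_{\{i\in X_{t'}\}}\ln(1+\theta_{i,t'}g_{i,t'}),\qquad Z_{i,t}=\sum\ln\frac{1+\mu_{i,t'}g_{i,t'}}{1+\Delta_{i,t'}g_{i,t'}} .$$
Then
$$\ln W_{i,t}=Y_{i,t}-Z_{i,t},\qquad \Lambda_i:=\frac{d\mathbb Q_i}{d\mathbb P}=\rho^{-1}\,\mathbb I_{\{i\text{ marked}\}}\,e^{Z_{i,n}} .$$
For $i\ne j$, the law $\mathbb Q_{ij}$ in which both experts are modified in this way has density $\Lambda_i\Lambda_j$.

We first show that the event $\mathcal E_i=\{\Lambda_i\le N^{1-\xi},\ G_{i,n}\ge(1-2\xi)DT\}$ satisfies
$$\mathbb Q_i\big(\{i\in A\}\setminus\mathcal E_i\big)=o(1). \tag{9}$$

The relative entropy between two $\pm1$ variables with means $\mu,\Delta=O(D)$ is $(1+O(D^2))(\mu-\Delta)^2/2$. Their log-likelihood ratio is at most $2|\mu-\Delta|$ in absolute value. So under $\mathbb Q_i$, while $i$ is on, the increments of $Y_{i,t}$ and $Z_{i,t}$ have conditional means $(1+o(1))a_{i,t}$ and $(1+o(1))b_{i,t}$. Their conditional second moments are $O(a_{i,t})$ and $O(b_{i,t})$.

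By (7), the martingale parts of these processes have variance $O(\ln N)$. Doob's inequality shows that, with probability $1-o(1)$, the processes stay at all times within $(\xi/5)\ln N$ of the sums of $a$ and $b$, respectively, over the rounds in which $i$ is on. In that case (7) gives
$$\max_t\ln W_{i,t}\le\tfrac25\xi\ln N+o(1),\qquad \ln\Lambda_i\le\tfrac65\xi\ln N+J+o(1)\le(1-\xi)\ln N .$$
In particular, $i$ is never switched off.

The number of queries minus $\sum_te_t$ is a martingale sum of variance at most $m$. Hence $\mathcal B$ has probability $1-o(1)$ under both $\mathbb P$ and $\mathbb Q_i$. Under $\mathbb Q_i$ the conditional mean of $g_{i,t}$ is $c_{i,t}$ while $i$ is on, and the martingale part of $G_{i,n}$ has standard deviation at most $\sqrt n=o(DT)$. Lemma 2 now proves (9).

To return to $\mathbb P$, let $\alpha_i=1/|A|$ if $i\in A$ and $|A|\ge\xi N/3$, and let $\alpha_i=0$ otherwise. These weights depend only on $\mathcal H_\sigma$. They satisfy $\alpha_i\le3/(\xi N)$ and $\sum_i\alpha_i\le1$, with $\sum_i\alpha_i=1$ on $\mathcal B$. Put
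$$\Xi=\sum_i\alpha_i\Lambda_i\mathbb I_{\mathcal E_i}.$$

In phase 1 we have $\theta=0$. As in Lemma 3, the law of $\mathcal H_\sigma$ under $\mathbb Q_i$ is therefore its law under $\mathbb P$ given that $i$ is unmarked. Likewise, its law under $\mathbb Q_{ij}$ is its law given that both $i$ and $j$ are unmarked. By (9) and Lemma 3,
$$\mathbb E\,\Xi\ge\sum_i\mathbb E[\alpha_i\mid i\text{ unmarked}]-o(1)\ge(1-\omega)\mathbb P(\mathcal B)-o(1)=1-o(1).$$
For the second moment, use $\Lambda_i\le N^{1-\xi}$ on $\mathcal E_i$ and $\mathbb E\Lambda_i=1$ in the diagonal terms. This gives
$$\mathbb E\,\Xi^2\le\sum_{i\ne j}\mathbb E[\alpha_i\alpha_j\mid i,j\text{ unmarked}]+\frac{9}{\xi^2N^{\xi}}\le\frac1{(1-\rho)^2}+o(1)=1+o(1).$$
Thus $\mathbb P\{\Xi>0\}\ge(\mathbb E\,\Xi)^2/\mathbb E\,\Xi^2\ge1-o(1)$. If $\Xi>0$, then some $\mathcal E_i$ occurs. □

**Proof of the lower bounds in Theorem 2.** Given the full past and $I_t$, the mean of $g_{I_t,t}$ is $O(D)$, and it is zero unless $I_t$ is marked. Since $I_t$ is part of the public history, Lemma 3 gives
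$$\mathbb E|\widehat G_n|\le\sqrt n+O(\omega Dn)=o(DT).$$
Together with Lemma 4, this shows that with probability $1-o(1)$,
$$R_n\ge\frac{(1-3\xi)DT}2=(1-O(\xi))\sqrt{\frac{v_0\,\tau(\epsilon)\,n\ln N}2}. \tag{10}$$
All gains have nonnegative conditional means, so the negative part of $\max_iG_{i,n}$ has expectation at most $\sqrt n$. Hence (10) also holds in expectation.

In case (a), $v_0\tau(\epsilon)=v(\epsilon,\kappa)$. In case (b), $x=2/3$, $v_0=3$ and $\tau(\epsilon)=3-8\epsilon/3$, so $v_0\tau(\epsilon)=9-8\epsilon$. □

### 3.3 Proofs of the corollaries

**Proof of Corollary 1.** For $k=1$ we have $v(\epsilon,1/N)=(1+o(1))N/\epsilon$. The rule $O_t\subseteq\{I_t\}$ only restricts the forecaster, so Theorem 2 gives the lower bound.

For the upper bound, put $d=\sqrt{N\ln N/m}=o(1)$ and $\gamma=\min\{\xi,d/\sqrt\epsilon\}$. Modify Algorithm 1 so that in a query round it plays and observes one expert, drawn with probabilities $q_{i,t}=(1-\gamma)p_{i,t}+\gamma/N$. Then $\lambda/\pi_{i,t}=O(d/\gamma)=o(1)$, because $\epsilon\to0$. Since $\sum_i\phi(p_{i,t})\le N/K$,
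$$\sum_ip_{i,t}\frac{1+r\phi(p_{i,t})}{\pi_{i,t}}\le(1+O(\xi))\frac N\epsilon .$$
Lemma 1 gives (4) again, apart from the cost of playing $\mathbf q_t$ instead of $\mathbf p_t$ in query rounds. This cost is at most $\gamma m\le nd\sqrt\epsilon=o(nd)$. The budget is enforced as before. □

**Proof of Corollary 2.** Use the construction of Section 3.2 with $y=1$, $\sigma=T_1=0$, $T=T_2=n$ and $v_0=h_0=h(\epsilon)=v(\epsilon,1)$. Omit the adversary's exposure coins. Then $\pi_{i,t}=\epsilon$, the set $A$ contains all experts, and Rule 2 applies in every round. By (8), the conclusions of Lemma 2 hold surely, without (5) or $\mathcal B$.

Lemmas 3 and 4 follow as before, and $\mathbb ER_n\ge(1-O(\xi))DT/2$ is the claimed bound. The strict inequality is (11) below with $s_0=1/2$ and $0<s<1/2$. □

## 4 Conclusion

Table 1 lists the leading terms under (1), against an adversary that sees past actions and queries. We write $\kappa^*=1/(1+\sqrt{1-\epsilon})$.

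| Game | Amount of information | Minimax regret, up to a factor $1+o(1)$ |
|---|---|---|
| Full information | $nN$ | $\sqrt{n\ln N/2}$ |
| Label efficient, $\epsilon\ge3/4$ | $nN\epsilon$ | $\sqrt{(9-8\epsilon)\,n\ln N/2}$ |
| $\kappa\ge\kappa^*$, $\epsilon\le3/4$ | $nk\epsilon$ | $(1+\sqrt{1-\epsilon})\sqrt{n\ln N/(2\epsilon)}$ |
| $\kappa\le\kappa^*$, $\epsilon\le3/4$ | $nk\epsilon$ | $\sqrt{\frac{1-\epsilon\kappa}{1-\kappa}}\,\sqrt{nN\ln N/(2k\epsilon)}$ |
| Label efficient bandit, $\epsilon\to0$ | $n\epsilon$ | $\sqrt{nN\ln N/(2\epsilon)}$ |

**Table 1.** Minimax regret and the amount of information

For $\epsilon\le3/4$, the ratio of $R^*$ to $n\sqrt{N\ln N/(2mk)}$ is asymptotic to $\sqrt{\epsilon\kappa\,v(\epsilon,\kappa)}$, which lies in $[1,2]$. It tends to $1$ as $\kappa\to0$, and to $2$ when $\kappa=1$ and $\epsilon\to0$. So the connection observed in [1] is correct in order of magnitude, logarithm included. However, many small queries can give half the regret of a few complete labels that contain the same number of losses.

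We have not determined the constant when $\epsilon>3/4$ and $k<N$. Our lower bound also uses the adversary's knowledge of past queries, and we do not know whether the same constants hold when it sees only past actions.

## 5 Appendix

We verify (5), in the notation of Section 3.2. This is where the number $3/4$ arises.

**Lemma 5.** *If $\epsilon_0\le3/4$, then the three relations in (5) hold for all $0<\pi\le1$.*

*Proof.* Put $s_0=\sqrt{1-\epsilon_0}\ge1/2$. From the definition of $y$,
$$1+ys_0=\frac{1-\epsilon_0x}{1-x},\qquad 1-y^2=\frac{1-2x+\epsilon_0x^2}{(1-x)^2}.$$
Therefore
$$(1-y^2)B+h_0=\frac{1-\epsilon_0x}{\epsilon_0x(1-x)^2}\big[1-2x+\epsilon_0x^2+x(1-\epsilon_0x)\big]=v_0 .$$

The function $B\tau(\pi/x)$ is the tangent of the convex function $1/\pi-1$ at $\pi=\epsilon_0x$. This proves the second relation.

For the third,
$$\frac{h'(\epsilon_0)}{h_0}=-\frac1{\epsilon_0}-\frac y{s_0(1+ys_0)}=-\frac1{\epsilon_0(1-\epsilon_0x)},$$
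so $h_0\tau$ is the tangent of $h$ at $\epsilon_0$. With $s=\sqrt{1-e}$ and $f(e)=(1+s)/(1-s)$, we have
$$h(e)=\frac{(1-y)^2}e+y\,f(e)+y(1-y).$$
As $1/e$ is convex, it suffices to show that $f$ lies above its tangent at $\epsilon_0$. Using $f'(\epsilon_0)=-1/(s_0(1-s_0)^2)$, we obtain
$$f(e)-f(\epsilon_0)-f'(\epsilon_0)(e-\epsilon_0)=\frac{(s-s_0)^2(s+2s_0-1)}{s_0(1-s)(1-s_0)^2}. \tag{11}$$
This is nonnegative because $s_0\ge1/2$. □
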